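# The Price of Preserving the Radius: Random Projection for Complex Hyperbolic Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Radial-angular random projection (RAP) compresses a real hyperbolic embedding by keeping each radius and sketching each direction. It is oblivious, it preserves radii, and its target dimension is logarithmic in the number of points. We ask whether these three properties can coexist in *complex* hyperbolic space, whose law of cosines differs only by a complex inner product and a modulus. They cannot, although any two of them can. For $n$ points in a ball of radius $R$, with $n$ large, the optimal dimension of an oblivious radius-preserving map with relative error $\varepsilon$ is $\Theta(\min\{d,\varepsilon^{-2}e^{2R}\log n\})$, and RAP attains it. If radii may move, the optimal oblivious dimension is $(1/\varepsilon)^{\Theta(1/\varepsilon)}\log n$, with no restriction on the radius. If the map may depend on the data, dimension $O(\varepsilon^{-2}\log^4 n)$ suffices with every radius preserved exactly, while oblivious radius-preserving maps need $\Omega(n/\log^2 n)$. The lower bounds hold for arbitrary measurable maps.

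## 1 Introduction

The Johnson–Lindenstrauss (JL) lemma maps $n$ Euclidean points into dimension $O(\varepsilon^{-2}\log n)$ with relative error $\varepsilon$, using a random matrix drawn without seeing the points (Johnson & Lindenstrauss, 1984). Liu et al. (2026) proposed RAP as a counterpart for hyperbolic embeddings. It leaves the radius, which records depth in a hierarchy, untouched. Their guarantee deteriorates exponentially with the radius, through the factor $\sinh r_x\sinh r_y$.

Hierarchies are also embedded in complex hyperbolic space, whose variable curvature suits data that are not trees (Xiao et al., 2021). Polar coordinates and RAP make sense there without change. This raises a question: *is an exponential dependence on the radius ever the true cost of preserving it?* In real hyperbolic space it is not. In complex hyperbolic space it is, for every oblivious map.

**Challenges.** **First**, complex hyperbolic distance depends on $\operatorname{Im}\langle u,v\rangle$, a signed area spanned by the two directions. A random projection perturbs this area by a multiple of $|u-v|$, while distant shells tolerate only a multiple of $|u-v|^2$. **Second**, nonlinear maps can repair this error, so a lower bound cannot be limited to matrices.

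**Our approach.** We give two repairs. The oblivious one splits the space into scales and passes the area error of each scale to the next. The data-dependent one cancels the error with $O(\log n)$ extra coordinates. For the lower bounds, we show that an accurate map is close to a linear map of rank at most $k$. A small rotation of the $k$ coordinates it reads is statistically almost invisible, yet changes the output area by too much.

**Contributions.**

- We show that RAP has the optimal dimension among oblivious radius-preserving maps of a complex hyperbolic ball, simultaneously in $\varepsilon$, $R$ and $n$ (Proposition 1, Theorem 4).
- We prove an oblivious JL lemma for all of complex hyperbolic space in dimension $(1/\varepsilon)^{O(1/\varepsilon)}\log n$, and show that this dependence on $\varepsilon$ is necessary (Theorems 2 and 5).
- We construct a data-dependent radial-angular map of dimension $O(\varepsilon^{-2}\log^4n)$ (Theorem 3). This separates oblivious from data-dependent reduction exponentially.

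## 2 Related Work

**Complex hyperbolic representation learning.** The unit ball model has been used for taxonomies (Xiao et al., 2021), knowledge graphs (Xiao et al., 2022) and networks (arXiv:2612.09932). These works learn embeddings. We know of no earlier JL theorem or obstruction for this space.

**Hyperbolic dimensionality reduction.** Benjamini & Makarychev (2009) proved a JL lemma for real hyperbolic space, with no radius or separation assumption, by sketching the horizontal coordinates of the half-space model. See also Deng et al. (2026). The real case of Proposition 1 is the polar version of their result, and we include it for comparison. That random projections preserve angles goes back to Magen (2007).

**Classical JL and its limits.** In Euclidean space, Gaussian matrices have the optimal dimension among oblivious linear maps (Kane et al., 2011). Except for very small $\varepsilon$, they are optimal among all maps (Larsen & Nelson, 2017), so seeing the data does not help. It does help for $\ell_p$ subspace embeddings with $p<2$ (Wang & Woodruff, 2018).

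**Geometric tools.** Our oblivious map starts from the power deformation of Monod (2018), a hyperbolic analogue of the snowflakes of Assouad (1983), and uses coherent states (Bargmann, 1961). Correcting an error at a finer scale is an idea of Nash (1956), used by Tao (2018) to embed the Heisenberg group. The rigidity behind our lower bounds has a qualitative ancestor in Pansu (1989). The random ordering in Appendix C is that of Cohen's least-element lists (Cohen, 1997).

## 3 Preliminaries

Complex hyperbolic space $\mathbb{CH}^d$ is the open unit ball of $\mathbb C^d$, with origin $o$ and distance $D$ given by
$$\cosh D(x,y)=\frac{|K(x,y)|}{\sqrt{h(x)h(y)}},\qquad K(x,y)=1-\langle x,y\rangle,\qquad h(x)=1-|x|^2. \tag{1}$$
Inner products are linear in the first argument, and we also use (1) in Hilbert spaces. The real points form real hyperbolic space of curvature $-1$. Complex conjugation is an isometry. The holomorphic isometries act transitively, those fixing $o$ are unitary, and each multiplies $K(x,y)$ by a factor of the form $j(x)\overline{j(y)}$ (Rudin, 1980, §2.2).

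We write $B_R$ for the closed ball of radius $R$ about $o$, $\hat x=x/|x|$, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The letters $C,c$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge2$ and $0<\varepsilon\le1/2$.

**Polar coordinates.** Write $(r,u)=\tanh(r)u$ for a unit vector $u$. For points $(r,u)$ and $(r',v)$, put $S=\sinh r\sinh r'$, $a=\frac12|u-v|^2$ and $b=\operatorname{Im}\langle u,v\rangle$. Then
$$\cosh D=\big|\cosh(r-r')+S(1-\langle u,v\rangle)\big|, \tag{2}$$
$$\sinh D=\Big|\Big(\sinh(r-r'),\ \sqrt{2\cosh(r-r')Sa},\ Sa,\ Sb\Big)\Big|. \tag{3}$$
Differentiating $\lambda\mapsto\operatorname{arsinh}(\lambda\sinh D)$ shows that
$$|\sinh D'-\sinh D|\le\varepsilon\sinh D\quad\Longrightarrow\quad|D'-D|\le2\varepsilon\tanh D. \tag{4}$$

**Siegel coordinates.** The space $\mathbb{CH}^{k+1}$ can also be written as the set of $(z,t,h)\in\mathbb C^k\times\mathbb R\times(0,\infty)$ (Goldman, 1999, Ch. 4). In these coordinates $\cosh D=|w+\overline{w'}-\langle z,z'\rangle|/\sqrt{hh'}$, where $w=\frac12(h+|z|^2)+it$. Equivalently,
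$$\sqrt{hh'}\sinh D=\Big|\Big(\tfrac{h-h'}2,\ \sqrt{\tfrac{h+h'}2}\,|z-z'|,\ \tfrac12|z-z'|^2,\ \operatorname{Im}\langle z,z'\rangle-t+t'\Big)\Big|. \tag{5}$$
Formula (1) is the case $t=0$, $h=1-|z|^2$.

**Gaussian JL matrix.** Let $P$ have $k$ rows and independent centered complex Gaussian entries of variance $1/k$. Countably many columns are allowed. For fixed vectors $x,y,z$ and $2\le q\le k$, Bernstein's inequality and the Gaussian moment bound give
$$\|\langle Px,Py\rangle-\langle x,y\rangle\|_q\le\eta|x||y|,\qquad \|\langle Px,z\rangle\|_q\le\eta|x||z|,\qquad \eta=C\sqrt{q/k}. \tag{6}$$
The same holds for real matrices and vectors.

## 4 Methodology

### 4.1 Problem Definition

A map $\Phi$ into $\mathbb{CH}^k$ is *$\varepsilon$-accurate* on $X\subset\mathbb{CH}^d$ if
$$|D(\Phi x,\Phi y)-D(x,y)|\le\varepsilon D(x,y)\qquad\text{for all }x,y\in X.$$
It is *radius-preserving* if $D(o,\Phi x)=D(o,x)$ for all $x$. An *oblivious $(n,\varepsilon)$-projection* of a domain is a jointly measurable random map that is $\varepsilon$-accurate with probability at least $1/2$ on each fixed set of at most $n$ points of that domain.

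### 4.2 Vanilla Method: Radial-Angular Random Projection

RAP is the radius-preserving map $(r,u)\mapsto(r,Pu/|Pu|)$.

> **Proposition 1 (RAP).** Let $X$ have $n$ points. With probability at least $1/2$, RAP changes each distance $D$ in $X$ by at most $\varepsilon\tanh D$ in either of the following cases:
>
> (a) $X$ and $P$ are real and $k\ge C\varepsilon^{-2}\log n$;
>
> (b) $X\subset B_R\subset\mathbb{CH}^d$ and $k\ge C\varepsilon^{-2}e^{2R}\log n$.

Part (a) removes the radius and separation hypotheses of Liu et al. (2026). The extra factor in (b) comes from the last coordinate of (3), which vanishes in the real case. The proof is in Appendix A.

### 4.3 Proposed Method I: Multiscale Oblivious Projection

Put $\beta=\varepsilon/2$ and $\alpha=1-\beta$, and expand $(1-z)^\alpha=1-\sum_{p\ge1}c_pz^p$, where every $c_p$ is positive. The map
$$M(x)=\bigoplus_{p\ge1}\sqrt{c_p}\,x^{\otimes p}$$
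satisfies $K(Mx,My)=K(x,y)^\alpha$. This is Monod's deformation. It changes distances only slightly, and it separates the scales.

Let $\Gamma=C_0/\varepsilon$ for a large absolute constant $C_0$, and set
$$\ell_j=\Gamma^{-j/\beta},\qquad b_j=\Gamma^{j+1}\ell_{j+2},\qquad \psi_j(x)=\min\{1,\max\{0,\ 1+D(o,x)+\log\ell_{j+2}\}\}.$$
For $j\ge0$, let $\zeta_j$ be the part of $M$ with $\ell_j^{-2}\le p<\ell_{j+1}^{-2}$. The coherent state $\operatorname{coh}(w)=e^{-|w|^2/2}\bigoplus_{p\ge0}w^{\otimes p}/\sqrt{p!}$ satisfies
$$\langle\operatorname{coh}w,\operatorname{coh}w'\rangle=\exp\big(-\tfrac12|w-w'|^2+i\operatorname{Im}\langle w,w'\rangle\big).$$
Take independent Gaussian matrices $P_j$ with $k$ rows. Starting from $S_{-1}=0$ and $\chi_0=0$, define functions of $x$ by
$$\begin{aligned}
\xi_j&=\zeta_j\oplus\chi_j, & S_j&=S_{j-1}+P_j\xi_j, & t_j&=\operatorname{Im}\langle P_j\xi_j,S_{j-1}\rangle,\\
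W_j&=S_{j-1}\oplus\xi_j\oplus\overline{S_j}, & \chi_{j+1}&=\psi_j\,b_j\,e^{it_j/b_j^2}\operatorname{coh}(W_j/b_j).
\end{aligned} \tag{7}$$
The corrector $\chi_{j+1}$ carries the area lost at step $j$ into step $j+1$. In Siegel coordinates, the output is
$$\Phi(x)=\Big(\lim_jS_j(x),\ \sum_jt_j(x),\ h(x)^\alpha\Big)\in\mathbb{CH}^{k+1}.$$
For each $x$, all the series involved converge almost surely. Where one fails to converge, set $\Phi(x)=o$.

> **Theorem 2 (Oblivious complex hyperbolic JL).** If $k\ge(C/\varepsilon)^{8/\varepsilon}\log n$, then $\Phi$ is an oblivious $(n,\varepsilon)$-projection of all of $\mathbb{CH}^d$.

The proof is in Appendix B.

### 4.4 Proposed Method II: Data-Dependent Radial-Angular Projection

The second method keeps the radial-angular form. It appends $O(\log n)$ coordinates to $Pu$, chosen so that the area error becomes a difference $t_u-t_v$ up to second order. A phase rotation of each output then removes that difference.

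> **Theorem 3 (Data-dependent reduction).** For any $n$ unit vectors $u\in\mathbb C^d$ there are unit vectors $u'\in\mathbb C^k$, with $k\le C\varepsilon^{-2}\log^4n$, such that the map $(r,u)\mapsto(r,u')$ changes every distance $D$ between points of the $n$ rays by at most $\varepsilon\tanh D$.

In particular, every $n$-point set has a radius-preserving $\varepsilon$-accurate map into this dimension. The proof is in Appendix C.

## 5 Lower Bounds

### 5.1 Main Results

Let $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a small absolute constant. Both theorems are proved in Appendix D.

> **Theorem 4 (The price of preserving the radius).** If $R\ge2$ and $n\ge(e^R/\varepsilon)^{10}$, every radius-preserving oblivious $(n,\varepsilon)$-projection of $B_R\subset\mathbb{CH}^d$ into $\mathbb{CH}^k$ has
> $$k\ge c\min\{d,\ \varepsilon^{-2}e^{2R}\log n\}.$$
> If $d\ge n$, every radius-preserving oblivious $(n,\varepsilon)$-projection of all of $\mathbb{CH}^d$ has $k\ge cn/\log^2n$.

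> **Theorem 5 (The price of obliviousness).** If $d\ge n\ge\varepsilon^{-2/\varepsilon}$, every oblivious $(n,\varepsilon)$-projection of $\mathbb{CH}^d$ into $\mathbb{CH}^k$ has $k\ge\varepsilon^{-1/(5\varepsilon)}\log n$.

### 5.2 Analysis and Discussion

The table collects the bounds for large $n$ and $d$.

| Class of maps | Real space | Complex space |
|---|---|---|
| Oblivious, radius-preserving, on $B_R$ | $O(\varepsilon^{-2}\log n)$ | $\Theta(\varepsilon^{-2}e^{2R}\log n)$ |
| Oblivious, radius-preserving, everywhere | $O(\varepsilon^{-2}\log n)$ | $\Omega(n/\log^2n)$ |
| Oblivious, everywhere | $O(\varepsilon^{-2}\log n)$ | $(1/\varepsilon)^{\Theta(1/\varepsilon)}\log n$ |
| Data-dependent, radius-preserving | $O(\varepsilon^{-2}\log n)$ | $O(\varepsilon^{-2}\log^4n)$ |

**The separation does not depend on preserving radii.** At $\varepsilon=2\log\log n/\log n$, Theorem 5 forces every oblivious map to use dimension $n^{1/10-o(1)}$. Theorem 3 uses $O(\log^6n)$.

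**What is not settled.** We do not know whether the exponent $4$ in Theorem 3 can be lowered to $1$. Theorems 2 and 5 match only up to the constant in the exponent. The results are theoretical, and we report no experiments.

## 6 Conclusion

In real hyperbolic space, preserving the radius costs a random projection nothing. In complex hyperbolic space it costs a factor $e^{2R}$, which no oblivious map avoids. The factor can be removed by letting radii move, at a superpolynomial cost in $1/\varepsilon$, or by looking at the data, at a cost of at most $\log^3n$.

## Appendix A. Proof for RAP

*Proof of Proposition 1.* Apply (6) with $q=C\log n$, Markov's inequality and a union bound. With probability at least $1/2$, for all directions $u,v$ occurring in $X$, the matrix $P$ preserves each inner product among $u,v,u-v$ up to $e\eta$ times the product of the lengths. On this event,
$$\begin{aligned}
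|Pu|^2&=1+O(\eta), & |Pu-Pv|^2&=(1+O(\eta))|u-v|^2,\\
|Pu|^2-|Pv|^2&=O(\eta|u-v|), & \operatorname{Im}\langle Pu,Pv\rangle&=b+O(\eta|u-v|).
\end{aligned} \tag{8}$$
The second line uses $|x|^2-|y|^2=\operatorname{Re}\langle x-y,x+y\rangle$ and $\operatorname{Im}\langle x,y\rangle=\operatorname{Im}\langle x-y,y\rangle$.

Since $|\hat x-\hat y|^2=(|x-y|^2-(|x|-|y|)^2)/(|x||y|)$ and $|b|\le|u-v|$, the new values of $a,b$ satisfy
$$a'=(1+O(\eta))a,\qquad b'=b+O(\eta\sqrt a).$$
The first three coordinates in (3) therefore change by $O(\eta)\sinh D$. The last is zero in the real case. In the complex case it changes by $O(\eta S\sqrt a)$, which is $O(\eta e^R)$ times the second coordinate. Now apply (4). ∎

## Appendix B. Proofs for the Multiscale Projection

Fix $x\ne y$, and put $D=D(x,y)$, $\tau=\tanh D$ and $\ell=|K(x,y)|^{1/2}$. For a vector-valued function $F$, write
$$\Delta F=|F(x)-F(y)|,\qquad A(F)=\operatorname{Im}\langle F(x),F(y)\rangle.$$
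Take $q=C\log n$. The hypothesis on $k$ makes $\eta\le\ell_2$ in (6). Constants $C$ in this appendix do not depend on $C_0$. Note that $\Gamma^j=\ell_j^{-\beta}$.

### B.1 The Deformation

**Lemma 6.** The distance $D_M=D(Mx,My)$ lies in $[\alpha D,D]$. Moreover,
$$\Delta M\le C\tau\ell^\alpha,\qquad |\zeta_j|\le\ell_j^\alpha,\qquad \Delta\zeta_j\le C\tau\ell\,\Gamma^{j+1}.$$

*Proof.* We have $\cosh D_M=\cosh^\alpha D$, so the first claim follows from convexity of $\log\cosh$.

For any two points $X,Y$ of a Hilbert ball, let $\bar h=\frac12(h(X)+h(Y))$. Then $\operatorname{Re}K(X,Y)=\bar h+\frac12|X-Y|^2$, and
$$|K|^2\tanh^2D(X,Y)=|K|^2-h(X)h(Y)\ge|K|^2-\bar h^2\ge\tfrac12|K|\,|X-Y|^2.$$
Thus $|X-Y|^2\le2|K(X,Y)|\tanh^2D(X,Y)$, which bounds $\Delta M$.

Next take $X=x^{\otimes p}$ and $Y=y^{\otimes p}$. The ratio $K(X,Y)/K(x,y)=\sum_{l<p}\langle x,y\rangle^l$ has modulus at most $p$. It is a positive definite kernel, so Cauchy–Schwarz gives $D(X,Y)\le D$. Hence $|X-Y|^2\le2p\ell^2\tau^2$. The bounds on $\zeta_j$ now follow from the binomial identities
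$$\sum_{p\ge N}c_p=\prod_{l=1}^{N-1}\Big(1-\frac\alpha l\Big)\le N^{-\alpha},\qquad \sum_{p\le N}pc_p=\alpha\prod_{l=1}^{N-1}\Big(1+\frac\beta l\Big)\le eN^\beta.\qquad∎$$

### B.2 One Step of the Recursion

Since $|\chi_{j+1}|\le b_j\le\ell_{j+1}^\alpha$, we have $|\xi_j|\le2\ell_j^\alpha$. Together with (6), this gives the almost sure convergence claimed in Section 4.3.

Call $j$ *coarse* if $\ell\le\ell_{j+2}$, and *fine* otherwise. Put
$$U_j=\|\Delta\xi_j\|_q+\|\Delta S_{j-1}\|_q,\qquad E_j=A(S_{j-1})+A(\xi_j)-A(S_j)+t_j(x)-t_j(y).$$

**Lemma 7.** For every $j$,
$$U_j\le C\tau\ell\,\Gamma^{j+1},\qquad \|\Delta\chi_{j+1}\|_q\le C\tau\Gamma^{j+1}\min\{\ell,\ell_{j+2}\}.$$
Moreover, $\|A(\chi_{j+1})-E_j\|_{q/2}$ is at most $Cb_jU_j$ for every $j$, and at most $CU_j^2$ for coarse $j$.

*Proof.* Expanding $S_j=S_{j-1}+P_j\xi_j$ gives
$$E_j=A(\xi_j)-A(P_j\xi_j)+\operatorname{Im}\big\langle P_j(\xi_j(x)+\xi_j(y)),\ S_{j-1}(x)-S_{j-1}(y)\big\rangle.$$
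The functions $\xi_j$ and $S_{j-1}$ are independent of $P_j$, and $A(\xi_j)=\operatorname{Im}\langle\xi_j(x)-\xi_j(y),\xi_j(y)\rangle$. Applying (6) conditionally, and using $\eta\ell_j^\alpha\le b_j$, we get
$$\|E_j\|_q\le Cb_jU_j,\qquad \|\Delta S_j\|_q+\|\Delta W_j\|_q\le CU_j. \tag{9}$$

Conjugation reverses areas, so $E_j=A(W_j)+t_j(x)-t_j(y)$. Therefore
$$\langle\chi_{j+1}(x),\chi_{j+1}(y)\rangle=\psi_j(x)\psi_j(y)\,b_j^2\exp\Big(\frac{-\frac12(\Delta W_j)^2+iE_j}{b_j^2}\Big). \tag{10}$$
For $u\ge0$ we have $1-e^{-u}\cos v\le u+v^2/2$. Applying this to the corrector without its cutoff gives
$$\Delta\chi_{j+1}\le\Delta W_j+|E_j|/b_j+b_j\Delta\psi_j.$$

We next bound the cutoff term. We have $\ell^2\ge1-|x|\ge e^{-2D(o,x)}$, and likewise for $y$. So $\psi_j(x)=\psi_j(y)=1$ for coarse $j$. For fine $j$, we have $\Delta\psi_j\le\min\{1,D\}\le2\tau$. In both cases $b_j\Delta\psi_j\le2\tau\ell\,\Gamma^{j+1}$.

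Lemma 6 and (9) now give $U_0\le C\tau\ell\,\Gamma$ and $U_{j+1}\le CU_j+C\tau\ell\,\Gamma^{j+2}$. For large $C_0$, induction proves the bound on $U_j$. Hence also $\|\Delta\chi_{j+1}\|_q\le C\tau\ell\,\Gamma^{j+1}$.

To insert the minimum, consider two cases. If $D\ge1$, then $\Delta\chi_{j+1}\le2b_j\le3\tau b_j$. If $D\le1$, then (1) gives $\ell^2\le17e^{-2D(o,x)}$, and likewise for $y$. In that case both cutoffs vanish unless $\ell\le12\ell_{j+2}$.

Finally, (10) gives $|A(\chi_{j+1})|\le|E_j|$, which proves the first area bound. For coarse $j$, use $|e^{-u}\sin v-v|\le|v|(\sqrt u+|v|)$ to obtain
$$|A(\chi_{j+1})-E_j|\le|E_j|\big(\Delta W_j/b_j+|E_j|/b_j^2\big).$$
Cauchy–Schwarz and (9) finish the proof. ∎

### B.3 Error Composition

*Proof of Theorem 2.* Let $S=\lim_jS_j$ and $t=\sum_jt_j$. By Lemma 7,
$$\sum_j\|\Delta\chi_{j+1}\|_q\le\frac{C\tau}\Gamma\sum_j\ell_{j+2}^{-\beta}\min\{\ell,\ell_{j+2}\}\le\frac{C\tau\ell^\alpha}\Gamma,$$
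because the coarse terms and the fine terms each form a geometric series. Now $S=\sum_jP_j\zeta_j+\sum_jP_j\chi_j$, and the first sum is a single Gaussian sketch of $M$. So (6) and Lemma 6 give
$$\|\Delta S-\Delta M\|_q\le C\tau\ell^\alpha/\Gamma.$$

Summing the definition of $E_j$ over $j$ gives
$$A(S)-t(x)+t(y)-A(M)=\sum_j\big(A(\chi_{j+1})-E_j\big).$$
By Lemma 7, the $L^{q/2}$ norm of the right side is at most
$$\frac{C\tau}{\Gamma^2}\Big(\sum_{j\text{ coarse}}\ell^2\ell_{j+2}^{-2\beta}+\sum_{j\text{ fine}}\ell\,\ell_{j+2}^{1-2\beta}\Big)\le\frac{C\tau\ell^{2\alpha}}{\Gamma^2}.$$
By Markov's inequality, both bounds hold pointwise, with larger constants, outside an event of probability $n^{-2}$.

Compare the vectors in (5) for the pairs $(\Phi x,\Phi y)$ and $(Mx,My)$. The two pairs have the same heights, whose average is at most $\ell^{2\alpha}$. The vectors therefore differ by at most $C\tau\ell^{2\alpha}/\Gamma$. The second vector has length $\ell^{2\alpha}\tanh D_M\ge\tau\ell^{2\alpha}/2$.

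By (4), $|D(\Phi x,\Phi y)-D_M|\le CD/\Gamma$, which is at most $\varepsilon D/2$ for large $C_0$. Lemma 6 gives $|D_M-D|\le\varepsilon D/2$. A union bound over the pairs completes the proof. ∎

## Appendix C. Proofs for the Data-Dependent Projection

### C.1 Correcting an Area Form

**Lemma 8.** Let $Y\subset\mathbb R^m$ have at most $n$ points, and let $\Psi:\mathbb R^m\to\mathbb C^d$ be $1$-Lipschitz with $|\Psi|\le1$. Let $\omega$ be an antisymmetric real-bilinear map from $\mathbb C^d$ to a finite-dimensional normed space $\mathcal W$, with $\|\omega(a,b)\|\le|a||b|$. Put $L=C\sqrt m\log n$. There are $f_y\in\mathcal W$ and linear maps $G_y:\mathbb R^m\to\mathcal W$ such that, for all $y,z\in Y$,
$$\|G_y-G_z\|\le L|y-z|,\qquad \big\|\omega(\Psi y,\Psi z)-\tfrac12(G_y+G_z)(z-y)-f_z+f_y\big\|\le L|y-z|^2.$$

*Proof.* Derivatives are measured in the operator norm of multilinear maps.

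*Step 1: decomposition into scales.* Let $\rho_j=2^{-j}$ and $\Psi_0=0$. For $j\ge1$, let $\Psi_j(y)=\mathbb E\Psi(y+\rho_j\gamma)$, with $\gamma$ standard Gaussian in $\mathbb R^m$. Then $\Psi_j$ is $1$-Lipschitz and $|\Psi_j-\Psi|\le\sqrt m\rho_j$. Putting one derivative on $\Psi$ and the others on the Gaussian density gives $\|\nabla^l\Psi_j\|\le C\rho_j^{1-l}$ for $l=2,3$.

Define the $1$-forms
$$\theta_j=\omega(\Psi_j,\mathrm d\Psi_j),\qquad G^j=\omega(\Psi_j-\Psi_{j-1},\ \mathrm d\Psi_j+\mathrm d\Psi_{j-1}).$$
Then $G^j=\theta_j-\theta_{j-1}+\mathrm d\,\omega(\Psi_j,\Psi_{j-1})$, and
$$\|\nabla^lG^j\|\le C\sqrt m\,\rho_j^{1-l}\qquad(l=0,1,2). \tag{11}$$

*Step 2: choice of centers.* Order $Y$ uniformly at random. Let $N_j$ consist of the points $c\in Y$ that come first among the points within distance $\rho_j$ of $c$. Distinct points of $N_j$ are more than $\rho_j$ apart. We claim that for some ordering,
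$$\sum_{j\ge1}\min\{1,\operatorname{dist}(y,N_j)/\rho_j\}\le C\log n\qquad\text{for all }y\in Y. \tag{12}$$

Fix $y$ and list $Y$ by distance from $y$. Call a point a *record* if it precedes, in the random order, all points listed before it. The number $\mathcal R$ of records is a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1{|Y|}$. So $\mathbb E2^{\mathcal R}\le n+1$, and some ordering has $\mathcal R\le3\log_2(n+1)$ for every $y$.

The first point $c_j$ within distance $2\rho_j$ of $y$ is a record. If $|c_j-y|\le\rho_j$, then $c_j\in N_j$. So the $j$th term of (12) is at most $|c_j-y|/\rho_j\le2$. The indices $j$ sharing one record contribute a geometric series of sum at most $4$. This proves (12).

*Step 3: subtracting exact forms.* Fix a smooth $\phi:\mathbb R\to[0,1]$ equal to $1$ near $0$ and vanishing on $[1/4,\infty)$. Set
$$\tilde G^j=G^j-\mathrm d\sum_{c\in N_j}\tfrac12\,\phi\big(|y-c|^2/\rho_j^2\big)\,\nabla G^j(c)[y-c,y-c].$$
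The summands have disjoint supports, so $\tilde G^j$ also satisfies (11). The symmetric part of $\nabla\tilde G^j$ vanishes on $N_j$. At any point $y$ it is therefore at most $C\sqrt m\min\{1,\operatorname{dist}(y,N_j)/\rho_j\}$.

Choose $J$ so that $2\sqrt m\rho_J$ is less than every squared distance in $Y$. Put $G=\sum_{j=1}^J\tilde G^j$, so that $G=\theta_J-\mathrm df$ for a smooth function $f$.

*Step 4: estimates.* Let $y\in Y$ and $|z-y|=\ell$, with $z\in\mathbb R^m$ arbitrary. By (11), the terms with $\rho_j<\ell$ contribute at most $C\sqrt m\,\ell$ to $\|G(z)-G(y)\|$.

The remaining terms sum to $\theta_I$ plus an exact form, for some $I\ge0$. The antisymmetric part of the derivative of this sum is $\omega(\nabla\Psi_I,\nabla\Psi_I)$, which has norm at most $1$. On the segment $[y,z]$, the symmetric part is at most
$$C\sqrt m\sum_{j\le I}\big(\min\{1,\operatorname{dist}(y,N_j)/\rho_j\}+\ell/\rho_j\big)\le C\sqrt m\log n.$$
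Hence $\|G(z)-G(y)\|\le C\sqrt m\log n\cdot\ell$.

Now let $z\in Y$ as well. The last bound shows that $\int_{[y,z]}G$ is within $C\sqrt m\log n\cdot\ell^2$ of $\frac12(G(y)+G(z))(z-y)$. Also,
$$\int_{[y,z]}\theta_J=\omega(\Psi_Jy,\Psi_Jz)+\int_{[y,z]}\omega\big(\Psi_J-\Psi_J(y),\mathrm d\Psi_J\big),$$
which is within $2\ell^2$ of $\omega(\Psi y,\Psi z)$. Take $G_y=G(y)$ and $f_y=f(y)$. ∎

### C.2 From Areas to Directions

*Proof of Theorem 3.* It suffices to obtain error $O(\varepsilon)\tanh D$ for small $\varepsilon$. By the JL lemma there are $y_u\in\mathbb R^m$, with $m=O(\log n)$, such that $|u-v|\le|y_u-y_v|\le2|u-v|$. Translate them so that some $y_{u_0}$ is $0$.

Kirszbraun's theorem (1934) says that a $1$-Lipschitz map between subsets of Euclidean spaces extends to a $1$-Lipschitz map on the whole source space. Extend $y_u\mapsto u$, then project onto the closed unit ball, to obtain $\Psi$.

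Take $q=C\log n$. Apply Lemma 8 to
$$\omega(a,b)=\eta^{-1}\big(\operatorname{Im}\langle a,b\rangle-\operatorname{Im}\langle Pa,Pb\rangle\big),$$
with $\mathcal W$ the span of these random variables in $L^q$. Its hypothesis holds by (6). Apply Markov's inequality, with a union bound over the pairs and over a $\frac12$-net of the unit sphere of $\mathbb R^m$ of size at most $5^m$.

Choose $k=C\varepsilon^{-2}qL^2=O(\varepsilon^{-2}\log^4n)$, so that $\eta L\le c\varepsilon$. We obtain a matrix $P$ satisfying (8), vectors $G_u\in\mathbb R^m$ and reals $f_u$ such that $|G_u-G_v|\le\varepsilon|u-v|$ and
$$\operatorname{Im}\langle u,v\rangle-\operatorname{Im}\langle Pu,Pv\rangle=\tfrac12(G_u+G_v)\cdot(y_v-y_u)+f_v-f_u+O(\varepsilon|u-v|^2).$$
Adding a common vector to all $G_u$ only changes $f$, so we may assume $G_{u_0}=0$.

Put $w_u=\sqrt\varepsilon\,y_u+iG_u/(2\sqrt\varepsilon)$. Then $|w_u|\le C\sqrt\varepsilon$ and $|w_u-w_v|\le C\sqrt\varepsilon|u-v|$. Also,
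$$\operatorname{Im}\langle w_u,w_v\rangle=\tfrac12(G_u+G_v)\cdot(y_v-y_u)-\tfrac12G_v\cdot y_v+\tfrac12G_u\cdot y_u.$$
Thus the vectors $F_u=Pu\oplus w_u$ satisfy (8) with $\varepsilon$ in place of $\eta$. For suitable reals $t_u$, they also satisfy
$$\operatorname{Im}\langle F_u,F_v\rangle=b+t_u-t_v+O(\varepsilon a),$$
where $a,b$ are as in Section 3. Comparing with (8) gives $t_u-t_v=O(\varepsilon\sqrt a)$.

Choose $\mu=1+O(\varepsilon)$ with $\mu-|F_u|^2\ge\varepsilon$ for all $u$. Define the unit vectors
$$F_u^*=\mu^{-1/2}\Big(F_u\oplus\sqrt{\mu-|F_u|^2}\Big),\qquad u'=e^{-it_u/\mu}F_u^*.$$
The appended coordinate is real, so it contributes no area. By (8), it is $O(\sqrt\varepsilon)$-Lipschitz in $u$. With $z=\langle F_u^*,F_v^*\rangle$ and $\vartheta=(t_u-t_v)/\mu$, we therefore have
$$1-\operatorname{Re}z=(1+O(\varepsilon))a,\qquad \operatorname{Im}z=b/\mu+\vartheta+O(\varepsilon a).$$
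Since $|1-z|=O(\sqrt a)$ and $\vartheta=O(\varepsilon\sqrt a)$,
$$\langle u',v'\rangle=e^{-i\vartheta}z=z-i\vartheta+O(\varepsilon a).$$
Hence $a'=(1+O(\varepsilon))a$ and $b'=b+O(\varepsilon(a+|b|))$. At all radii, the vector in (3) changes by $O(\varepsilon)$ times its length, and (4) concludes the proof. ∎

## Appendix D. Proofs of the Lower Bounds

Throughout, $\varepsilon$ is small and "accurate" means $\varepsilon$-accurate.

### D.1 Rays and Crosses

**Lemma 9 (Rays).** Let $x_0=o$ and $x_j=(r_j,v_j)$ for $1\le j\le R$. Suppose that $D(x_j,x_l)$ is within $\varepsilon|j-l|$ of $|j-l|$ for all $j,l$. Then $|v_R-v_1|\le C\sqrt\varepsilon$.

*Proof.* Taking the real part in (2),
$$\tfrac12\sinh r_j\sinh r_{j+1}\,|v_{j+1}-v_j|^2\le\cosh(1+\varepsilon)-\cosh(r_{j+1}-r_j)\le C\varepsilon j,$$
since $r_{j+1}-r_j\ge1-3\varepsilon j$. So $|v_{j+1}-v_j|\le C\sqrt{\varepsilon j}\,e^{-j/2}$. Sum over $j$. ∎

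Put $\gamma=\frac12\tanh^21<0.3$ and $\varphi(z)=\operatorname{Re}z-\gamma|z|^2$. Suppose that $\Phi$ fixes $o$ and is accurate on $\{o,(1,u),(1,v)\}$, with image directions $u',v'$. Squaring (1) gives
$$\varphi(\langle u',v'\rangle)=\varphi(\langle u,v\rangle)+O(\varepsilon). \tag{13}$$
The *cross* in direction $u$ consists of the four points $(1,i^lu)$, $l\in\mathbb Z/4$.

**Lemma 10 (Crosses).** Let $\Phi$ fix $o$ and be accurate on $o$ together with a cross. Let $v_l$ be the image directions. There is a sign $\sigma=\pm1$ such that $|v_l-i^{\sigma l}v_0|\le C\sqrt\varepsilon$ for all $l$.

*Proof.* For opposite points, (13) forces $\operatorname{Re}\langle v_{l+2},v_l\rangle\le-1+C\varepsilon$. So $|v_{l+2}+v_l|\le C\sqrt\varepsilon$.

For $z_l=\langle v_{l+1},v_l\rangle$, it gives $\operatorname{Re}z_l+\gamma(1-|z_l|^2)=O(\varepsilon)$. Also $\sum_l\operatorname{Re}z_l=\operatorname{Re}\langle v_1+v_3,v_0+v_2\rangle=O(\varepsilon)$. Hence each of the nonnegative numbers $1-|z_l|^2$ is $O(\varepsilon)$, and $\operatorname{Re}z_0=O(\varepsilon)$. Let $\sigma$ be the sign of $\operatorname{Im}z_0$. Then $|v_1-\sigma iv_0|^2=2-2|\operatorname{Im}z_0|=O(\varepsilon)$. ∎

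### D.2 Correlated Gaussian Pairs

Let $0<s\le1$, and let $U$ be unitary with eigenvalues $e^{i\phi_l}$, where $|\phi_l|\le s$. Let $g,g''$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Write $\mathsf P_{s,U}$ for the law of $(g,g')$, where
$$g'=e^{-s}Ug+\sqrt{1-e^{-2s}}\,g''.$$

The complex Hermite polynomials $H_{\mathbf p,\mathbf q}$, taken in an eigenbasis of $U$, form an orthonormal basis of $L^2$ (Itô, 1952). They satisfy $\mathbb E[H_{\mathbf p,\mathbf q}(g')\mid g]=\lambda_{\mathbf p,\mathbf q}H_{\mathbf p,\mathbf q}(g)$, where
$$\lambda_{\mathbf p,\mathbf q}=\exp\Big(-s\sum_l(p_l+q_l)+i\sum_l(p_l-q_l)\phi_l\Big).$$
Call the squared norms $w_{\mathbf p,\mathbf q}$ of the coefficients of a vector-valued function $f$ its *weights*. Then
$$\mathbb E\langle f(g'),f(g)\rangle=\sum w_{\mathbf p,\mathbf q}\lambda_{\mathbf p,\mathbf q},\qquad |\operatorname{Im}\lambda_{\mathbf p,\mathbf q}|\le1-\operatorname{Re}\lambda_{\mathbf p,\mathbf q}. \tag{14}$$
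The inequality holds because $\cos y+|\sin y|\le e^x$ when $|y|\le x$.

**Lemma 11 (Concentration).** If $sd\ge1$, then $\big\|\langle\hat g',\hat g\rangle-e^{-s}\operatorname{tr}(U)/d\big\|_2\le C\sqrt{s/d}$.

*Proof.* Let $Y=\frac12|g'-g|^2-i\operatorname{Im}\langle g'-g,g\rangle$ and $V=|g'|^2-|g|^2$. Each is a sum of $d$ independent terms with second moments $O(s)$. Also $\mathbb EV=0$ and $\mathbb EY=d-e^{-s}\operatorname{tr}U=O(sd)$. We have
$$1-\langle\hat g',\hat g\rangle=\frac{Y-\frac12(|g|-|g'|)^2}{|g||g'|},\qquad (|g|-|g'|)^2\le|V|.$$
When $|g|^2,|g'|^2\ge d/2$, this differs from $\mathbb EY/d$ by at most
$$\frac Cd\Big(|Y-\mathbb EY|+|V|+s\big||g||g'|-d\big|\Big),$$
whose $L^2$ norm is $O(\sqrt{s/d})$. The remaining event has probability $O(d^{-2})=O(s/d)$. ∎

**Lemma 12 (Hidden rotation).** Let $\mathsf P=\mathsf P_{s,U_0}$ with $U_0$ scalar. Let $\mathsf Q=\mathsf P_{s,U}$, where $U=e^{i\nu}U_0$ on a $k$-dimensional subspace $\Pi$ and $U=U_0$ on $\Pi^\perp$. If $p\ge2$ and $4p^2\nu^2\le s$, every event $E$ satisfies
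$$\mathsf Q(E)\le\mathsf P(E)^{1-1/p}\exp(4p\nu^2k/s).$$

*Proof.* Given $g$, the two laws of $g'$ are Gaussian with the same variance $1-e^{-2s}\ge s/2$ per coordinate. Their means differ by at most $|\nu||\Pi g|$. Hence
$$\mathbb E_{\mathsf P}(d\mathsf Q/d\mathsf P)^p\le\mathbb E\exp(2p^2\nu^2|\Pi g|^2/s)=(1-2p^2\nu^2/s)^{-k}\le\exp(4p^2\nu^2k/s).$$
Apply Hölder's inequality. ∎

### D.3 Accurate Maps Are Nearly Linear

Fix an integer $R\ge1$ and an oblivious $(n,\varepsilon)$-projection of $B_{R+1}$, with $n\ge32R$. For a unit vector $u$, let $T(u)$ consist of:

- the points $(j,u)$ for $0\le j\le R$;
- the cross in direction $u$;
- the *outer cross*, defined by moving $(R,u)$ to the origin by a holomorphic isometry and taking the cross directed toward the image of $o$.

The outer cross contains $(R-1,u)$, and $|T(u)|\le8R$. Call a pair $(g,g')$ *good* if $\Phi$ is accurate on $T(\hat g)\cup T(\hat g')$, and *bad* otherwise.

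Each proof below specifies a reference law $\mathsf P$. Sample $N=\lfloor n/(32R)\rfloor$ independent pairs from each of $\mathsf P$ and $\mathsf P_{\log2,I}$. With probability at least $1/2$, all are good. By Fubini's theorem, some realization of $\Phi$ has both bad probabilities at most
$$\delta:=64R/n.$$
Fix that realization, and compose it with an isometry if necessary so that $\Phi(o)=o$. Let $f_j(g)$ be the direction of $\Phi(j,\hat g)$, taken to be a fixed unit vector if this point is $o$.

**Lemma 13 (Linearization).** Suppose that $d\ge\max\{k,\varepsilon^{-2}\}$ and $\delta\le\varepsilon$. There is a $k$-dimensional subspace $\Pi\subset\mathbb C^d$ such that $f_R$ is within $C\sqrt\varepsilon$ in $L^2$ of a linear or conjugate-linear function of $\Pi g$.

*Proof.* Work under $\mathsf P_{\log2,I}$, and put $z=\langle f_1(g'),f_1(g)\rangle$. We have $\varphi(\operatorname{Re}z)\ge\varphi(z)$, and $\varphi$ has slope at least $0.4$ on $[-1,1]$. So on good pairs (13) gives
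$$\operatorname{Re}z\ge\tfrac12-C\varepsilon-C\big|\langle\hat g',\hat g\rangle-\tfrac12\big|.$$
Lemma 11 then gives $\mathbb E\operatorname{Re}z\ge\frac12-C\varepsilon$.

By Lemma 10, $\|f_1(-g)+f_1(g)\|_2^2\le C\varepsilon$. The even degrees of $f_1$ thus carry weight $O(\varepsilon)$. If $w_1$ is the weight in degree one, (14) yields
$$\tfrac12-C\varepsilon\le\tfrac12w_1+\tfrac18(1-w_1).$$
Hence $w_1\ge1-C\varepsilon$. That is, $f_1$ is within $C\sqrt\varepsilon$ of $A_+g+A_-\bar g$ for some $k\times d$ matrices $A_\pm$.

Lemma 10 also gives $\mathbb E\min_\pm|f_1(ig)\pm if_1(g)|^2\le C\varepsilon$. Therefore
$$\mathbb E\min\{|A_+g|^2,|A_-\bar g|^2\}\le C\varepsilon.$$
Let $A\neq0$ be any matrix, with squared Frobenius norm $w$. Diagonalizing gives $\mathbb E\exp(-12|Ag|^2/w)\le1/13$, so $\Pr[|Ag|^2\le w/12]<1/4$. Applying this to both matrices shows that one of them has squared Frobenius norm $O(\varepsilon)$. The other has rank at most $k$, which provides $\Pi$.

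Finally, Lemma 9 gives $\|f_R-f_1\|_2\le C\sqrt\varepsilon$. ∎

### D.4 Radius-Preserving Maps

Put $s=\sinh^{-2}R$ and take $\mathsf P=\mathsf P_{s,e^{is/2}I}$.

**Lemma 14.** Suppose that $\Phi$ is radius-preserving, $sd\ge\varepsilon^{-2}$, $k\le d/20$ and $\delta\le\varepsilon$. For an absolute constant $C_1$, and every $p\ge2$ with $4C_1^2p^2\varepsilon^2s\le1$,
$$\varepsilon s\le\delta^{1-1/p}\exp(4C_1^2\,p\,\varepsilon^2sk).$$

*Proof.* Conjugating $\Phi$ if necessary, Lemma 13 shows that $f_R$ has weight at least $1-C\varepsilon$ on linear functions of $\Pi g$. Let $\mathsf Q$ be as in Lemma 12 with $\nu=C_1\varepsilon s\le s/2$. The constants $C$ below do not depend on $C_1$.

Put $\Lambda(\phi)=|s+1-e^{-s+i\phi}|$. On $[s/2,s]$ we have $\Lambda\le3s$ and
$$\Lambda'(\phi)=(1+s)e^{-s}\sin\phi/\Lambda(\phi)\ge1/10.$$
Let $z=\langle\hat g',\hat g\rangle$ and $z'=\langle f_R(g'),f_R(g)\rangle$. By (2), the distance $D$ between $(R,\hat g)$ and $(R,\hat g')$, and the distance $D'$ between their images, satisfy
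$$s\cosh D=|s+1-z|,\qquad s\cosh D'=|s+1-z'|.$$

On good pairs, $\cosh D'\le e^{\varepsilon D}\cosh D\le\cosh D+2\varepsilon\cosh^2D$. Under $\mathsf Q$, Lemma 11 gives $\|z-e^{-s+is/2}\|_2\le\nu k/d+C\varepsilon s$. Hence
$$\mathbb E_{\mathsf Q}|s+1-z'|\le\Lambda(s/2)+\nu/20+C\varepsilon s+3\,\mathsf Q(\text{bad}).$$

On the other hand, (14) writes $\mathbb E_{\mathsf Q}(s+1-z')$ as a convex combination of the numbers $s+1-\lambda_{\mathbf p,\mathbf q}$. These lie in the sector $|\arg|\le\pi/4$, where any two numbers have nonnegative real inner product. Dropping terms can therefore only decrease the modulus. Keeping the linear functions of $\Pi g$,
$$\mathbb E_{\mathsf Q}|s+1-z'|\ge(1-C\varepsilon)\Lambda(s/2+\nu)\ge\Lambda(s/2)+\nu/10-C\varepsilon s.$$
For large $C_1$, the two bounds give $\mathsf Q(\text{bad})\ge\varepsilon s$. Apply Lemma 12. ∎

*Proof of Theorem 4.* We may assume that $k\le d/20$. For the first statement, replace $R$ by $\lfloor R\rfloor-1$. The hypothesis on $n$ gives $\varepsilon s\ge n^{-1/5}$ and $\delta\le n^{-9/10}\le\varepsilon$.

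If $\varepsilon^2sd\ge1$, Lemma 14 with $p=2$ gives $\exp(C\varepsilon^2sk)\ge n^{1/4}$. So $k\ge c\varepsilon^{-2}e^{2R}\log n$.

Otherwise, decrease the integer $R$ and increase $\varepsilon$, keeping $R\ge1$ and $\varepsilon\le\varepsilon_0$, until $1\le\varepsilon^2sd\le10$. This preserves the hypotheses, and it is possible unless $d$ is bounded by a constant. The previous case then gives $k\ge cd$. For bounded $d$ the claim is trivial.

For the second statement, we may take $\varepsilon=\varepsilon_0$ and $n$ large. Choose the integer $R$ so that $\varepsilon s\,n/\log n\in[400,4000]$, and take $p=\log n$. Then $R\le\log n$, so $\delta^{1-1/p}\le e\delta\le\varepsilon s/2$. The hypotheses of Lemma 14 hold, and it gives $Cpsk\ge\log2$. Hence $k\ge cn/\log^2n$. ∎

### D.5 General Oblivious Maps

Now take
$$R=\Big\lfloor\frac1{8\varepsilon}\log\frac1\varepsilon\Big\rfloor,\qquad s=\sinh^{-2}R,\qquad \mathsf P=\mathsf P_{s,e^{is}I}.$$
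Then $4\varepsilon^{1/(4\varepsilon)}\le s\le C\varepsilon^{1/(4\varepsilon)}$. The hypotheses of Theorem 5 give $d\ge n\ge s^{-8}$ and $\delta\le n^{-7/8}\le s^7$.

Put $F(g)=\Phi(R,\hat g)$. For $x=(R,\hat g)$ and $y=(R,\hat g')$, define
$$Z=\frac{K(y,x)}{h(x)}=1+\frac{1-\langle\hat g',\hat g\rangle}s,\qquad Z'=\frac{K(F(g'),F(g))}{h(F(g))}.$$

**Lemma 15 (Local rigidity).** There is a measurable sign $\sigma(g)$, depending only on $g$, with the following property. For every good pair with $|Z|\le3$,
$$Z'=\operatorname{Re}Z+i\sigma(g)\operatorname{Im}Z+O(\sqrt\varepsilon).$$

*Proof.* Move $x$ and $\Phi x$ to the origins of their spaces by holomorphic isometries. Let $w,y_*$ be the new coordinates of $o,y$, and let $w',y'_*$ be those of $\Phi o,\Phi y$. The cross ratio $K(y,x)K(x,o)/(K(y,o)K(x,x))$ is invariant under these isometries. Hence
$$Z=\frac1{1-\langle y_*,w\rangle},\qquad Z'=\frac1{1-\langle y'_*,w'\rangle}.$$

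Let $\sigma(g)$ be the sign that Lemma 10 assigns to the outer cross. Set it to $+1$ if $\Phi$ is not accurate on $T(\hat g)$. Apply Lemma 9 to the points $\Phi(R-j,\hat g)$. Together with Lemma 10, it shows that the image of $(1,i^l\hat w)$ is within Euclidean distance $C\sqrt\varepsilon$ of $(1,i^{\sigma l}\hat w')$.

Since $\cosh D(x,y)=|Z|\le3$, the distances from $y$ to $x$ and to the outer cross are preserved up to $O(\varepsilon)$. With $t=\tanh1$, formula (1) gives
$$|1-t\,i^{-\sigma l}\langle y'_*,\hat w'\rangle|^2=|1-t\,i^{-l}\langle y_*,\hat w\rangle|^2+O(\sqrt\varepsilon).$$
Subtract the equations for $l$ and $l+2$, for $l=0,1$. Up to $O(\sqrt\varepsilon)$, the two inner products have equal real parts, and their imaginary parts differ by the factor $\sigma$. Finally, $|w|,|w'|\ge1-\varepsilon$ and $|y_*|,|y'_*|\le\tanh2$, so the claim follows. ∎

*Proof of Theorem 5.* If $k>\varepsilon d$, the bound follows from $d\ge n\ge\varepsilon^{-2/\varepsilon}$. So assume $k\le\varepsilon d$.

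Take $\Pi$ from Lemma 13, and let $\mathsf Q$ be as in Lemma 12 with $\nu=-s$. Thus $U$ is the identity on $\Pi$ and $e^{is}$ on $\Pi^\perp$. Call a pair *typical* if $|Z-(2-i)|\le\sqrt\varepsilon$. Under either $\mathsf P$ or $\mathsf Q$, Lemma 11 and Chebyshev's inequality bound the probability of an atypical pair by $C/(\varepsilon sd)\le s^6$.

*The sign is almost constant.* On a good typical pair, Lemma 15 shows that $\operatorname{Im}K(F(g'),F(g))$ has sign $-\sigma(g)$. Exchanging $g$ and $g'$ conjugates both $Z$ and this kernel value, so the sign is also $-\sigma(g')$. Hence $\mathsf P[\sigma(g)\ne\sigma(g')]\le2s^6$. By (14),
$$(1-e^{-s})\operatorname{Var}\sigma\le1-\mathbb E_{\mathsf P}\,\sigma(g)\sigma(g')\le4s^6.$$
Conjugating $\Phi$ if necessary, we may assume that $\sigma(g)=+1$ with probability at least $1-4s^5$.

*The rotation is detected.* Put
$$\Theta=h(F(g))\,(\operatorname{Re}Z'+\operatorname{Im}Z'-1),$$
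which is always at most $3$. On good pairs,
$$h(F(g))\le\cosh^{-2}((1-\varepsilon)R)\le s\,e^{2\varepsilon R}\le s\,\varepsilon^{-1/4}.$$
So Lemma 15 gives $\Theta\le C\varepsilon^{1/4}s$ on good typical pairs with $\sigma(g)=+1$.

On the other hand, $h(F(g))(Z'-1)=|F(g)|^2-\langle F(g'),F(g)\rangle$. Applying (14) to $F$ gives
$$\mathbb E_{\mathsf Q}\Theta=\sum w_{\mathbf p,\mathbf q}\big(1-\operatorname{Re}\lambda_{\mathbf p,\mathbf q}-\operatorname{Im}\lambda_{\mathbf p,\mathbf q}\big),$$
and every term is nonnegative. Since $\|F-f_R\|_2\le C\sqrt\varepsilon$, Lemma 13 puts weight at least $1/2$ on linear and conjugate-linear functions of $\Pi g$. For these, $\lambda=e^{-s}$. Hence $\mathbb E_{\mathsf Q}\Theta\ge s/4$, and
$$s/4\le C\varepsilon^{1/4}s+3\big(\mathsf Q(\text{bad})+s^6+4s^5\big).$$
Thus $\mathsf Q(\text{bad})\ge s/20$.

Lemma 12 with $p=2$ now gives $s/20\le n^{-7/16}e^{8sk}$. Since $s\ge n^{-1/8}$ and $n$ is large, $e^{8sk}\ge n^{1/4}$. Therefore
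$$k\ge\frac{\log n}{32s}\ge\varepsilon^{-1/(5\varepsilon)}\log n.\qquad∎$$
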